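# Finite-sum Coupled Compositional Optimization with $\widetilde O(\sqrt p\,\epsilon^{-3})$ Oracle Calls via a Block-Reusing Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction finds an $\epsilon$-stationary point of $\frac1m\sum_{i=1}^m f_i(g_i(w))$ with $O(m\epsilon^{-3})$ stochastic queries to the inner maps $g_i:\mathbb R^d\to\mathbb R^p$. Jiang et al. (2026) remove the factor $m$ when every $\nabla f_i$ is linear. Can it be removed for general smooth outer functions? We show that it can, under the same assumptions, at the price of a factor $\sqrt p$ and logarithms. Our estimator follows a small random set of blocks and corrects the bias caused by reusing them. It gives a complexity of $\widetilde O(\sqrt p\,\epsilon^{-3})$, independent of $m$ and $d$. When each block averages $n$ terms, it gives $\widetilde O(mn+p^{1/4}\sqrt{mn}\,\epsilon^{-2})$. Corresponding improvements hold under the Polyak–Łojasiewicz (PL) condition. We also prove that, for $p\lesssim1/\epsilon$, the factor $\sqrt p$ is necessary for any estimator that tracks the gradient along arbitrary adaptive paths.

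## 1 Introduction

We study the finite-sum coupled compositional optimization (FCCO) problem

$$\min_{w\in\mathbb R^d}F(w):=\frac1m\sum_{i=1}^m f_i(g_i(w)).\tag{1}$$

The functions $f_i:\mathbb R^p\to\mathbb R$ are known. Each $g_i:\mathbb R^d\to\mathbb R^p$ is observed through unbiased samples of its value and Jacobian. We also treat the case

$$g_i(w)=\frac1n\sum_{j=1}^n g_i(w;\xi_{ij}).\tag{2}$$

The Multi-block-Single-probe Variance Reduction (MSVR) estimator of Jiang et al. (2022, 2026) yields complexities of $O(m\epsilon^{-3})$ for (1) and $O(m\sqrt n\,\epsilon^{-2})$ for (2). In applications such as AUC and average-precision maximization, $m$ counts tasks or data points while $p$ is one or two. The dependence on $m$ is then the main gap to single-level optimization.

The source of this gap is the following trade-off. Estimating one $g_i(w)$ to accuracy $\epsilon$ takes $\epsilon^{-2}$ samples, and keeping the estimate current takes $\epsilon^{-1}$ samples per step. Over $\epsilon^{-2}$ steps, maintaining all blocks costs $m\epsilon^{-3}$, while starting a new block at every step costs $\epsilon^{-4}$. One would like to maintain only a few random blocks. However, the iterates then depend on those blocks, which need no longer represent the others. We therefore ask:

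*How many blocks must be followed accurately in order to estimate the gradient along the path that they themselves generate?*

We show that $\widetilde O(\sqrt p)$ blocks suffice, supported by larger groups followed at lower accuracy. Each group releases only noisy averages, which train a predictor for the next coarser group. Our contributions are:

- A complexity of $\widetilde O(\sqrt p\,\epsilon^{-3})$ for every $m$, under the assumptions of MSVR (Theorem 1).
- A lower bound matching the cost of our gradient estimator up to logarithms when $p\lesssim 1/\epsilon$ (Theorem 2).
- Improved rates for problem (2) and for PL objectives (Theorems 3 and 4).

**Table 1.** Sample complexities under average smoothness. Logarithms and the additive cost $mn$ of a pass over the data are omitted.

| Setting | Jiang et al. (2026), general $f_i$ | Jiang et al. (2026), linear $\nabla f_i$ | This paper, general $f_i$ |
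|---|---|---|---|
| Non-convex, (1) | $m\epsilon^{-3}$ | $\epsilon^{-3}$ | $\sqrt p\,\epsilon^{-3}$ |
| Non-convex, (2) | $m\sqrt n\,\epsilon^{-2}$ | $\sqrt{mn}\,\epsilon^{-2}$ | $p^{1/4}\sqrt{mn}\,\epsilon^{-2}$ |
| PL, (1) | $m\mu^{-1}\epsilon^{-1}$ | $\mu^{-1}\epsilon^{-1}$ | $\sqrt p\,\mu^{-1}\epsilon^{-1}$ |
| PL, (2) | $m\sqrt n\,\mu^{-1}$ | $\sqrt{mn}\,\mu^{-1}$ | $p^{1/4}\sqrt{mn}\,\mu^{-1}$ |

Every row improves on the general-$f_i$ rate when $p\ll m^2$. As in Jiang et al. (2026), the bounds count calls to the stochastic oracle. The remaining computation in our method, including evaluations of $\nabla f_i$, is polynomial for fixed $p$ but exponential in $p$. We also require upper bounds on the problem constants.

## 2 Related Work

### 2.1 Variance Reduction and Compositional Optimization

For single-level problems, SPIDER (Fang et al., 2018) and STORM (Cutkosky and Orabona, 2019) reach the rate $\epsilon^{-3}$, which is optimal under average smoothness (Arjevani et al., 2023). For FCCO, SOX (Wang and Yang, 2022) needs $O(m\epsilon^{-4})$ samples, and MSVR improves this to $O(m\epsilon^{-3})$.

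Bounds free of $m$ come from conditional stochastic optimization. Hu et al. (2020) obtain $O(\epsilon^{-5})$. Multilevel Monte Carlo (Giles, 2008) gives $\widetilde O(\epsilon^{-4})$ (Hu et al., 2021), and Hu et al. (2024) study its combination with variance reduction. He and Kasiviswanathan (2023) obtain $O(\epsilon^{-3.5})$, with further gains for some $m$, when $\nabla f_i$ has four bounded derivatives. We assume only that $\nabla f_i$ is bounded and Lipschitz.

### 2.2 Adaptive Data Analysis

Adding noise allows a sample to answer adaptively chosen queries (Dwork et al., 2015; Bassily et al., 2016). Gribelyuk et al. (2026) answer $k$ scalar queries to accuracy $\alpha$ with $\widetilde O(\sqrt k/\alpha+\alpha^{-2})$ samples, by reweighting within a hierarchy of samples. Lemma 1 is a vector-valued, mean-square version of that idea, for which we give a direct proof.

Our predictor builds on private multiplicative weights (Hardt and Rothblum, 2010), in the per-example, vector-valued form of Ghazi et al. (2024). They observed that Gaussian noise in the update causes no dependence on the output dimension. We also use online chaining (Gaillard and Gerchinovitz, 2015), denoising by projection (Nikolov et al., 2013), and dyadic sums of gradient differences (Asi et al., 2021). The lower bound adapts the fingerprinting attack of Steinke and Ullman (2015). The new ingredient is the multilevel construction of Section 3.3, which handles hidden values that move and whose cost depends on the accuracy requested.

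## 3 Block-Reusing Estimator

Vector norms are Euclidean and matrix norms are spectral. The map $\Pi_B$ projects onto the ball of radius $B$. For a random sequence of length $N$, write

$$\|X\|_{\rm av}=\Big(\frac1N\sum_t\mathbb E\|X_t\|^2\Big)^{1/2}.$$

An input to a routine is *adaptive* if it is a function of the routine's earlier outputs and of a variable $\zeta$ independent of the routine's randomness. The variable $\zeta$ may contain all the randomness of other routines. Hence independently randomized routines that interact only through their outputs each keep their guarantees.

### 3.1 Reusing a Sample via Reweighting

Let $\omega$ be a random object, called a *particle*. In rounds $t=1,\dots,N$ we receive adaptive functions $\phi_t$ of $\omega$, with values in $\mathbb R^d$ and $\|\phi_t\|\le B$. A bar denotes the mean over an independent particle, with the function held fixed: $\bar\phi_t=\mathbb E_{\omega'}\phi_t(\omega')$.

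Fix an integer $b\ge2$ with $N\ge b^2$, and set

$$R=\lceil\log_2b\rceil,\qquad s=\frac{18B\sqrt{N\ln b}}{b},\qquad s_\ell=2^\ell s,\qquad\lambda_\ell=\frac1{bs_\ell^2}.$$

Draw independent particles $\omega_{\ell,a}$ for $0\le\ell\le R$ and $1\le a\le b$. With fresh $Z_{\ell,t}\sim N(0,I_d)$, compute

$$v_{\ell,t}=\frac1b\sum_{a=1}^b\big(1+\tanh\theta_{\ell,t}(\omega_{\ell,a})\big)\phi_t(\omega_{\ell,a}),\qquad y_{\ell,t}=v_{\ell,t}+s_\ell Z_{\ell,t}.\tag{3}$$

Here $\theta_{R,t}=0$, and for $\ell<R$,

$$\theta_{\ell,t}(\omega)=\lambda_\ell\sum_{t'<t}\langle\phi_{t'}(\omega),\,y_{\ell+1,t'}-y_{\ell,t'}\rangle .$$

The output is $y_t=y_{0,t}$, and we write $v_t=v_{0,t}$. Note that $\|v_t\|\le2B\le s$.

**Lemma 1.** *Routine (3) satisfies $\|v-\bar\phi\|_{\rm av}^2\le400RB^2/b$.*

**Remark:** Apart from the added noise, this is the error of a fresh sample up to a logarithm. The noise has norm about $s\sqrt d$, so $y_t$ cannot serve directly as a gradient estimate.

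### 3.2 Learning from Noisy Answers

Let $\mathcal A$ be a finite set with $\ln|\mathcal A|\le H$. In rounds $t=1,\dots,N'$, each $a\in\mathcal A$ proposes a vector $\psi_t(a)$ of norm at most $\rho$. We then observe $y_t=v_t+sZ_t$, where $\|v_t\|\le s$ and the standard Gaussian $Z_t$ is drawn after $\psi_t$ and $v_t$ are determined. Exponential weights predicts

$$\widehat\psi_t=\sum_a\pi_t(a)\psi_t(a),\qquad\pi_t(a)\propto\exp\Big(\gamma\sum_{t'<t}\langle y_{t'},\psi_{t'}(a)\rangle\Big),\qquad\gamma=\frac{\sqrt{H/N'}}{s\rho}.\tag{4}$$

**Lemma 2.** *For every $a^*\in\mathcal A$ determined before $Z_1$ is drawn,*

$$\mathbb E\sum_t\langle v_t,\psi_t(a^*)-\widehat\psi_t\rangle\le4s\rho\sqrt{HN'}.$$

### 3.3 The Proposed Estimator

We first solve a normalized tracking problem with $K=2^M$ stages $k=0,\dots,K-1$. At stage $k$, an adaptive input fixes two things for each block $i$: a hidden vector $x_k^i\in\mathbb R^q$, and the law of a random matrix $A_k^i\in\mathbb R^{q\times d}$ with $\mathbb E\|A_k^i\|^2\le1$. Known maps $c_i:\mathbb R^q\to\mathbb R^q$ are 1-Lipschitz and satisfy $\|c_i\|\le1$. The target is

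$$h_k=\frac1m\sum_{i=1}^m\mathbb E[A_k^i]^\top c_i(x_k^i).$$

A *probe* of block $i$ uses a fresh seed and returns our choice of:

- a draw of $A_k^i$;
- an unbiased estimate of $x_0^i$ with variance at most $K^2$;
- for $k'<k$, an unbiased estimate of $x_k^i-x_{k'}^i$ with variance at most $(k-k')^2$.

We use the median trick (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016). Suppose each of $L$ independent vectors lies within $\rho/3$ of $x$ with probability at least $3/4$. Select the one that is the center of the smallest ball containing a majority of them. It lies within $\rho$ of $x$ with probability at least $1-e^{-L/8}$. Applied to mini-batch means of samples with variance $V$, this gives error $\rho$ with probability $1-\beta$ from $O((1+V/\rho^2)\log(2/\beta))$ samples.

We describe the estimator when $\|A_k^i\|\le1$ almost surely. Appendix C removes this restriction. Given $\alpha\in(0,1]$, set

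$$J=\Big\lceil\log_2\frac{\sqrt K}{\alpha}\Big\rceil,\quad\delta_j=2^{-j}\sqrt K,\quad\rho_{j,\nu}=2^{\nu/2-j},\quad b_j=\Big\lceil\frac{\sqrt q\,\delta_j^2}{\alpha^2}\Big\rceil,\quad N=Kb_{-1}^2.$$

Then $\delta_J\le\alpha$, and $b_j\ge2$ for $j<J$. Each stage is divided into $N/K$ rounds, which share that stage's probes. Below, $k$ is the stage containing round $t$.

A particle consists of a uniform index $i$ and independent seeds for every probe it may make. We omit $i$ from the notation. At stage $k$ the particle draws one matrix $A_k$. Steps 1 and 2 define functions of an arbitrary particle, which are evaluated only where Step 3 needs them.

**Step 1: Centers.** For each level $0\le j\le J$, let $u_0^j$ estimate $x_0$ to accuracy $\rho_{j,M}$. For $k\ge1$, let $2^\nu$ be the largest power of two dividing $k$. Obtain $u_k^j$ by adding to $u_{k-2^\nu}^j$ an estimate of $x_k-x_{k-2^\nu}$ with accuracy $\rho_{j,\nu}$. Each estimate uses the median trick with failure probability $\alpha/((J+1)K^{3/2})$.

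**Step 2: Predictions.** Let $\mathcal N\ni0$ be a $2^{-J}$-net of the ball of radius $4\sqrt K$ in $\mathbb R^q$. By the volume bound, we may take

$$\ln|\mathcal N|^2\le H:=2q\ln(1+2^{J+3}\sqrt K).$$

For each $0\le j<J$ and $0\le\nu\le M$, run (4) over the pairs $(a,a')\in\mathcal N^2$ with $\|a-a'\|\le3\rho_{j,\nu}$, using

$$\psi_t^j(a,a')=A_k^\top\big[c(u_k^j+a)-c(u_k^j+a')\big].$$

Restart it every $2^\nu$ stages, so that $\rho=3\rho_{j,\nu}$ and $N'=2^\nu N/K$. Its feedback is the sequence $y_t^j$ of Step 3. Call its prediction $\widehat\psi_t^{j,\nu}$, and put

$$P_t^{-1}=0,\qquad P_t^j=A_k^\top c(u_k^j)+\sum_{\nu=0}^M\widehat\psi_t^{j,\nu}\quad(0\le j<J),\qquad P_t^J=A_k^\top c(u_k^J).$$

These predictions use feedback only from rounds before $t$.

**Step 3: Feedback.** For each $-1\le j<J$, run an independent copy of (3) with $b=b_j$, $B=24\delta_j$ and

$$\phi_t^j=\Pi_{24\delta_j}\big[P_t^{j+1}-P_t^j\big].$$

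Write its output as $y_t^j=v_t^j+s^{(j)}Z_t^j$.

**Step 4: Output.** Let $\widetilde y_k$ be the average of $y_t^{-1}$ over stage $k$. Draw $L=\lceil\alpha^{-2}\rceil$ fresh uniform indices $i_l$, and one matrix $A_{(l)}$ from each of these blocks. Return the projection $\widehat h_k$ of $\widetilde y_k$ onto

$$\mathcal K_k=\Big\{\frac1L\sum_{l=1}^LA_{(l)}^\top a_l:\ \|a_l\|\le1\text{ for all }l\Big\}.$$

**Lemma 3.** *For every $\alpha\in(0,1]$, the tracking problem can be solved with $\|\widehat h-h\|_{\rm av}\le\alpha$ using $\widetilde O(\sqrt q\,K^2/\alpha^2)$ probes. The hidden factor is polynomial in $\log(2qK/\alpha)$.*

**Remark:** The average regret at level $j$ is $\widetilde O(\sqrt q\,\delta_j^2/b_j)$, which dictates the choice of $b_j$. A particle at that level costs $\widetilde O(K^2/\delta_j^2)$ probes, so all levels have the same total cost.

## 4 The Estimator for Non-convex FCCO

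### 4.1 Notation and Assumptions

An oracle call returns $g_i(w;\xi)$ and $\nabla g_i(w;\xi)\in\mathbb R^{p\times d}$ for one block. As in MSVR, one sample may be evaluated at two points. Sample complexity is the total number of calls. We use the three assumptions of Jiang et al. (2026).

**Assumption 1.** Each $f_i$ is $C_f$-Lipschitz and $L_f$-smooth. Each $g_i$ is $C_g$-Lipschitz and $L_g$-smooth. The infimum $F_*$ of $F$ is finite.

**Assumption 2.** The samples $g_i(w;\xi)$ and $\nabla g_i(w;\xi)$ are unbiased, with mean squared errors at most $\sigma^2$.

**Assumption 3.** For all $i,w,w'$,

$$\mathbb E\|g_i(w;\xi)-g_i(w';\xi)\|^2\le C_g^2\|w-w'\|^2,\qquad\mathbb E\|\nabla g_i(w;\xi)-\nabla g_i(w';\xi)\|^2\le L_g^2\|w-w'\|^2.$$

Let $G\ge\max\{1,C_f,L_f,C_g,L_g,\sigma\}$, so that $F$ is $2G^3$-smooth. Let $\Delta>0$ bound $F-F_*$ at the initial point. From now on, $\widetilde O$ also hides powers of $G$.

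### 4.2 The Proposed Method

Applying Lemma 3 to gradient differences over dyadic time intervals gives a gradient estimator.

**Lemma 4.** *Let Assumptions 1–3 hold, let $T$ be a power of two, and let $\eta T\le1$. Suppose that either (i) $\eta T=1$, or (ii) $\nabla F(w_0)$ and all $g_i(w_0)$ are known. For any adaptive path $w_0,\dots,w_{T-1}$ with steps of length at most $\eta$, one can output $z_t$ on receiving $w_t$ so that*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|z_t-\nabla F(w_t)\|^2\le\eta^2,\tag{5}$$

*using $\widetilde O(\sqrt p\,T^2)$ oracle calls.*

> **Algorithm 1.** Input: an initial point and $\eta,T,S$.
>
> 1. Run $S$ epochs, each starting where the previous one ended.
> 2. In each epoch, start a fresh copy of the estimator of Lemma 4. For $t=0,\dots,T-1$, set $w_{t+1}=w_t-\eta z_t/\|z_t\|$, with no move if $z_t=0$.
> 3. Return a uniformly random point $\widehat w$ among the $ST$ points at which an estimate was made.

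For $\epsilon\in(0,1]$, let $\eta$ be the largest power of two not exceeding $\epsilon/(6G^3)$, and let $S=\lceil2\Delta/(\epsilon\eta T)\rceil$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 with $T=1/\eta$ satisfies $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$. Its sample complexity is*

$$\widetilde O\big(\sqrt p\,(\Delta\epsilon^{-3}+\epsilon^{-2})\big),$$

*with no dependence on $m$ or $d$.*

**Remark:** Block indices are only ever sampled independently. The theorem therefore also holds when the average over $i$ is replaced by an arbitrary expectation, as in conditional stochastic optimization.

The next result shows that Lemma 4 is sharp in both $p$ and $T$ when $p\le T$.

**Theorem 2.** *There are absolute constants $G_0,p_0,c_0>0$ with the following property. Let $p_0\le p\le T$ and $\eta=1/T$. Any estimator that satisfies (5) for all instances with $G=G_0$ and all adaptive paths with steps at most $\eta$ needs at least $c_0\sqrt p\,T^2$ oracle calls in the worst case.*

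**Remark:** This is a lower bound for gradient tracking. An optimizer chooses its own path, and we do not prove that $\sqrt p$ is necessary for finding a stationary point.

## 5 Improved Rates for the Finite-sum Structure

In problem (2), one pass over the data supplies the information required in case (ii) of Lemma 4. This permits shorter epochs.

**Theorem 3.** *For problem (2) under Assumptions 1–3, Algorithm 1 with a suitable $T$ satisfies $\mathbb E\|\nabla F(\widehat w)\|\le\epsilon$ with sample complexity*

$$\widetilde O\big(mn+\Delta\,p^{1/4}\sqrt{mn}\,\epsilon^{-2}\big).$$

**Remark:** For fixed $p$, this matches, up to logarithms, the rate of SPIDER on an ordinary sum of $mn$ functions.

## 6 Improved Rates for PL Objectives

We need the PL inequality only where the gradient is small:

$$2\mu\,(F(w)-F_*)\le\|\nabla F(w)\|^2\quad\text{whenever }\|\nabla F(w)\|\le1.\tag{6}$$

**Theorem 4.** *Let Assumptions 1–3 and (6) hold, with $0<\epsilon\le\mu\le1$. A restarted version of Algorithm 1 finds $w$ with $F(w)-F_*\le\epsilon$ with probability at least $1-\beta$. Its sample complexity is*

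$$\widetilde O\big(\sqrt p\,(\Delta+\mu^{-1}\epsilon^{-1})\big)\ \text{ for (1)},\qquad\widetilde O\big(mn+p^{1/4}\sqrt{mn}\,(\Delta+\mu^{-1})\big)\ \text{ for (2)}.$$

*The hidden factors are polylogarithmic in $p/(\mu\epsilon\beta)$.*

## 7 Conclusion

The number of blocks in the non-convex FCCO rate can be replaced by the square root of the inner dimension. For fixed $p$, general smooth outer functions thus admit all the rates of Table 1 that were known for linear outer gradients, up to logarithms. Two questions remain open. One is whether the same oracle bound is attainable with computation polynomial in $p$. The other is whether an optimizer can avoid the barrier of Theorem 2 through its choice of path.

## Appendix A. Proof of Lemma 1

Let $\mathcal E_\ell=\|v_\ell-\bar\phi\|_{\rm av}^2$, and let $\omega'$ be a particle independent of the run.

**Exchanging one particle.** Fix $\ell$. Given $\zeta$ and the earlier messages $y$ of all groups, the functions $\phi_t$ and $\theta_{\ell,t}$ are fixed. Replacing $\omega_{\ell,1}$ by $\omega'$ then changes only the conditional mean of $y_{\ell,t}$. Write this change as $s_\ell a_t$, so that $\|a_t\|\le4B/(bs_\ell)$. The likelihood ratio of the modified run to the original run is

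$$D=\exp\Big(\sum_t\langle a_t,Z_{\ell,t}\rangle-\frac12\sum_t\|a_t\|^2\Big),\qquad\sum_t\|a_t\|^2\le\chi:=\frac{16B^2N}{b^2s_\ell^2}\le\frac{4^{-\ell}}{20\ln b}.$$

Since $a_t$ is determined before $Z_{\ell,t}$, the exponential martingale identity gives

$$\mathbb ED^u\le e^{u(u-1)\chi/2}\quad(u\ge1),\qquad\mathbb E(D-1)^2\le e^\chi-1\le2\chi.\tag{7}$$

In the modified run, $\omega_{\ell,1}$ is unused. Therefore

$$\mathbb E[D\,X(\omega_{\ell,1})]=\mathbb E[X(\omega')]\tag{8}$$

for any integrable function $X$ determined by the messages, $\zeta$ and the other sampled particles.

**The last group.** For $\ell=R$ we have $\chi\le b^{-2}$, so $\mathbb E|D-1|\le2/b$. Let

$$X=\langle\phi_t(\omega_{R,1})-\bar\phi_t,\ \phi_t(\omega_{R,2})-\bar\phi_t\rangle.$$

Then $|X|\le4B^2$, and $\mathbb E[DX]=0$ by (8). Hence $\mathbb EX\le8B^2/b$. Expanding the square and using symmetry gives $\mathcal E_R\le12B^2/b$.

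**Adjacent groups.** Let $\ell<R$. Abbreviate $\lambda=\lambda_\ell$, $v_t=v_{\ell,t}$, $v_t'=v_{\ell+1,t}$ and $\theta=\theta_{\ell,N+1}(\omega_{\ell,1})$. We have

$$\lambda N=\frac{b\chi}{16B^2},\qquad\lambda^2B^2s_\ell^2N=\frac\chi{16}.$$

Condition on all particles and the past. The increment of $\theta_{\ell,t}(\omega)$ has mean $\lambda\langle\phi_t(\omega),v_t'-v_t\rangle$, of absolute value at most $4\lambda B^2$. Its variance is at most $5\lambda^2B^2s_\ell^2$. As $s_\ell\ge4B$, its second moment is at most $6\lambda^2B^2s_\ell^2$. Splitting $\theta$ into its drift and martingale parts also gives

$$(\mathbb E\theta^2)^{1/2}\le\frac{b\chi}4+\frac{\sqrt{5\chi}}4\le b\sqrt\chi.$$

Let $\Psi(x)=x+\ln\cosh x$, so that $\Psi'=1+\tanh$ and $\Psi''\le1$. Apply Taylor's inequality, average over the $b$ particles of group $\ell$, and sum over rounds. This yields

$$\mathbb E\Psi(\theta)\le\lambda\sum_t\mathbb E\langle v_t,v_t'-v_t\rangle+\frac{3\chi}{16}.$$

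By (8), $\mathbb E[D\theta]=\lambda\sum_t\mathbb E\langle\bar\phi_t,v_t'-v_t\rangle$. Subtracting,

$$\lambda\sum_t\mathbb E\langle v_t-\bar\phi_t,\,v_t-v_t'\rangle\le\mathbb E\big[(D-1)\theta-\ln\cosh\theta\big]+\chi.\tag{9}$$

For $|a|\le1$,

$$\sup_x\,(ax-\ln\cosh x)=\tfrac12\big[(1+a)\ln(1+a)+(1-a)\ln(1-a)\big]\le a^2.$$

Taking $a=\min\{D-1,1\}$ bounds the bracket in (9) by $(D-1)^2+(D-2)_+|\theta|$. With $u=1/(2\chi)\ge2$, inequality (7) gives

$$\mathbb E(D-2)_+^2\le4\,\mathbb E(D/2)^u\le4e^{-1/(5\chi)}.$$

The number $e^{-1/(20\chi)}$ is at most both $1/b$ and $\sqrt{20\chi}$. By Cauchy–Schwarz,

$$\mathbb E[(D-2)_+|\theta|]\le2b\sqrt\chi\,e^{-1/(10\chi)}\le9\chi.$$

Thus the right side of (9) is at most $12\chi$. Since $\langle x,x-x'\rangle\ge\frac12(\|x\|^2-\|x'\|^2)$, the left side is at least $\frac12\lambda N(\mathcal E_\ell-\mathcal E_{\ell+1})$. It follows that $\mathcal E_\ell\le\mathcal E_{\ell+1}+384B^2/b$. Summing over $\ell$ proves the lemma. ∎

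## Appendix B. Proof of Lemma 2

Let

$$W_t=\sum_a\exp\Big(\gamma\sum_{t'<t}\langle y_{t'},\psi_{t'}(a)-\widehat\psi_{t'}\rangle\Big).$$

Apply Jensen's inequality and the Gaussian moment formula, and then Hoeffding's lemma:

$$\mathbb E_{Z_t}\ln\frac{W_{t+1}}{W_t}\le2\gamma^2s^2\rho^2+\ln\sum_a\pi_t(a)e^{\gamma\langle v_t,\psi_t(a)-\widehat\psi_t\rangle}\le3\gamma^2s^2\rho^2.$$

We have $\ln W_1\le H$, and $W_{N'+1}$ is at least its term indexed by $a^*$. Hence

$$\mathbb E\sum_t\langle y_t,\psi_t(a^*)-\widehat\psi_t\rangle\le\frac H\gamma+3\gamma s^2\rho^2N'=4s\rho\sqrt{HN'}.$$

The vector $\psi_t(a^*)-\widehat\psi_t$ is determined before $Z_t$, so $y_t$ may be replaced by $v_t$ in the expectation. ∎

## Appendix C. Proof of Lemma 3

It suffices to obtain error $\widetilde O(\alpha)$, since we can then decrease $\alpha$ by a polylogarithmic factor. Until the last part of the proof, assume $\|A_k^i\|\le1$.

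**Cost.** Fix a particle and a level $j$. The initial estimate takes $\widetilde O(K4^j)$ probes. For each $\nu<M$ there are $K/2^{\nu+1}$ increment estimates, each taking $\widetilde O(2^\nu4^j)$ probes. So the level costs $\widetilde O(K4^j)$ probes per particle.

Copy $j$ in Step 3 holds $\widetilde O(\sqrt q\,K4^{-j}/\alpha^2)$ particles and evaluates only levels $j$ and $j+1$. It therefore costs $\widetilde O(\sqrt q\,K^2/\alpha^2)$ probes. There are $J+1$ copies, and Step 4 adds $KL$ probes.

**A comparator.** Take a particle independent of the entire run. Call it *good* if all its estimates in Step 1 attain their stated accuracy. Conditional on the run, its seeds are fresh. It is thus good with conditional probability at least $1-\alpha/\sqrt K$.

Fix a level $j$, and put $e_k=x_k-u_k^j$ and $k[\nu]=2^\nu\lfloor k/2^\nu\rfloor$. For $\nu<M$, either $k[\nu]=k[\nu+1]$, or the two stages are joined by one increment of length $2^\nu$ in Step 1. A good particle therefore satisfies

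$$\|e_{k[\nu]}-e_{k[\nu+1]}\|\le\rho_{j,\nu},\qquad\|e_0\|\le\rho_{j,M},\qquad\|e_k\|\le\sum_{\nu=0}^M\rho_{j,\nu}\le4\delta_j.$$

For $0\le j<J$, let $a_\nu$ be a point of $\mathcal N$ nearest to $e_{k[\nu]}$, and let $a_{M+1}=0$. At scale $\nu$, use the comparator $(a_\nu,a_{\nu+1})$ if this pair is admissible, and $(0,0)$ otherwise. The comparator is constant between restarts and is determined before the first noise of its interval.

Define $Q_t^j$ like $P_t^j$, with each $\widehat\psi_t^{j,\nu}$ replaced by the comparator's vector. For a good particle every pair is admissible, because $2^{-J}\le\rho_{j,\nu}$. The sum then telescopes to $Q_t^j=A_k^\top c(u_k^j+a_0)$. Consequently, for a good particle,

$$\|Q_t^j-A_k^\top c(x_k)\|\le\alpha,\qquad\|P_t^j-A_k^\top c(x_k)\|\le4\delta_j+3\sum_\nu\rho_{j,\nu}\le16\delta_j.$$

The bound $16\delta_j$ also holds for $j=-1$ and $j=J$. So the projection in Step 3 is inactive on good particles.

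For every particle, $\|P_t^j\|$ and $\|Q_t^j\|$ are at most $13\sqrt K$. Bad particles thus change each mean by $O(\alpha)$. The mean of $A_k^\top c(x_k)$ is $h_k$, so in every round

$$\|\bar Q_t^j-h_k\|=O(\alpha),\qquad\|\bar P_t^J-h_k\|=O(\alpha),\qquad\|\bar\phi_t^j-(\bar P_t^{j+1}-\bar P_t^j)\|=O(\alpha).\tag{10}$$

**Induction over levels.** Regard $h$ as a sequence over rounds, and let $E_j=\|\bar P^j-h\|_{\rm av}$. The input of copy $j$ is adaptive, with the randomness of the other copies and of Step 4 included in $\zeta$. Lemma 1 and (10) give

$$\|v^j-(\bar P^{j+1}-\bar P^j)\|_{\rm av}=\widetilde O(\alpha),\qquad-1\le j<J.\tag{11}$$

Fix $0\le j<J$ and let $X_t=\bar Q_t^j-\bar P_t^j$. Apply Lemma 2 to the independent particle on each restart interval. The intervals of scale $\nu$ contribute at most

$$\frac K{2^\nu}\cdot12s^{(j)}\rho_{j,\nu}\sqrt{H2^\nu N/K}=12s^{(j)}\delta_j\sqrt{HN}.$$

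The vector $v_t^j$ does not depend on this particle, so we may integrate the particle out. Summing over $\nu$,

$$\frac1N\sum_t\mathbb E\langle v_t^j,X_t\rangle\le12(M+1)s^{(j)}\delta_j\sqrt{H/N}=\widetilde O\Big(\frac{\sqrt q\,\delta_j^2}{b_j}\Big)=\widetilde O(\alpha^2).$$

By Cauchy–Schwarz,

$$\|X\|_{\rm av}^2\le\|X\|_{\rm av}\|v^j-X\|_{\rm av}+\widetilde O(\alpha^2),\qquad\text{so}\qquad\|X\|_{\rm av}\le\|v^j-X\|_{\rm av}+\widetilde O(\alpha).$$

Equations (10) and (11) give $\|v^j-X\|_{\rm av}\le E_{j+1}+\widetilde O(\alpha)$ and $E_j\le\|X\|_{\rm av}+O(\alpha)$. Hence

$$E_j\le E_{j+1}+\widetilde O(\alpha).$$

The coefficient of $E_{j+1}$ is one, $E_J=O(\alpha)$, and $J$ is logarithmic. Thus $E_0=\widetilde O(\alpha)$. Now (11) with $j=-1$ yields $\|v^{-1}-h\|_{\rm av}=\widetilde O(\alpha)$.

**Removing the noise.** Averaging over stage $k$ gives $\widetilde y_k=\widetilde v_k+\widetilde s\widetilde Z_k$, where $\widetilde Z_k$ is standard Gaussian and

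$$\|\widetilde v-h\|_{\rm av}=\widetilde O(\alpha),\qquad\widetilde s=s^{(-1)}\sqrt{K/N}=\widetilde O(\alpha^2/\sqrt q).$$

The point $h_k'=\frac1L\sum_lA_{(l)}^\top c_{i_l}(x_k^{i_l})$ lies in $\mathcal K_k$. It is an average of fresh unbiased terms, so $\mathbb E\|h_k'-h_k\|^2\le\alpha^2$.

Projection onto a convex set gives $\|\widehat h_k-h_k'\|^2\le\langle\widetilde y_k-h_k',\widehat h_k-h_k'\rangle$. By Young's inequality and the definition of $\mathcal K_k$,

$$\|\widehat h_k-h_k'\|^2\le\|\widetilde v_k-h_k'\|^2+2\widetilde s\langle\widetilde Z_k,\widehat h_k-h_k'\rangle\le\|\widetilde v_k-h_k'\|^2+\frac{4\widetilde s}L\sum_l\|A_{(l)}\widetilde Z_k\|.$$

Each $A_{(l)}$ is independent of $\widetilde Z_k$, has $q$ rows, and has norm at most one. So $\mathbb E\|A_{(l)}\widetilde Z_k\|\le\sqrt q$, and $\|\widehat h-h\|_{\rm av}=\widetilde O(\alpha)$.

**Unbounded matrices.** Now assume only $\mathbb E\|A\|^2\le1$. Let $I_0=[0,1]$, and let $I_l=(2^{l-1},2^l]$ for $1\le l\le l_*:=\lfloor\log_2(1/\alpha)\rfloor$. Set $\Lambda=\lceil7+\ln(1/\alpha)\rceil$.

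To form a matrix $A^{[l]}$, take $4^l$ draws from the same block. Keep those whose norm lies in $I_l$, up to the first $\Lambda$ of them, and divide their sum by $\Lambda2^l$. Then $\|A^{[l]}\|\le1$.

The number $Y$ of draws with norm in $I_l$ is binomial with mean at most 4. Hence $\mathbb E(Y-\Lambda)_+\le\mathbb Ee^{Y-\Lambda}\le e^{7-\Lambda}\le\alpha$, and

$$\big\|\Lambda2^{-l}\,\mathbb EA^{[l]}-\mathbb E[A\mathbf 1\{\|A\|\in I_l\}]\big\|\le2^{-l}\alpha.$$

Also $\mathbb E[\|A\|\mathbf 1\{\|A\|>2^{l_*}\}]\le2\alpha$. So $\sum_l\Lambda2^{-l}\,\mathbb EA^{[l]}$ is within $4\alpha$ of $\mathbb EA$.

For each $l$, run an independent estimator on $A^{[l]}$ with parameter $2^l\alpha\le1$. Add the outputs with weights $\Lambda2^{-l}$. The total error is $\widetilde O(\alpha)$. Each run costs $4^l\cdot\widetilde O(\sqrt q\,K^2/(4^l\alpha^2))$ original probes, as required. ∎

## Appendix D. Proof of Lemma 4

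Write $T=2^M$, and extend the path by $w_T=w_{T-1}$ for this proof. For each $\tau\in\{1,2,4,\dots,T/2\}$, we run an independent copy of Lemma 3 with $K=T/\tau$ and $q=2p$.

**Gradient differences.** Let $r=\tau\eta\le1$. The input at stage $k$ is the pair $w=w_{k\tau}$, $w'=w_{(k+1)\tau}$. Define

$$x_k^i=\frac{(g_i(w),\,g_i(w'))}{3Gr},\qquad A_k^i=\frac1{3G}\begin{pmatrix}(\nabla g_i(w';\xi)-\nabla g_i(w;\xi))/r\\ \nabla g_i(w;\xi)\end{pmatrix},$$

$$c_i(x,x')=\frac1{6G^2}\begin{pmatrix}\nabla f_i(3Grx')\\ \Pi_{G^2}\big[(\nabla f_i(3Grx')-\nabla f_i(3Grx))/r\big]\end{pmatrix}.$$

The assumptions give $\mathbb E\|A_k^i\|^2\le5/9$ and $\|c_i\|\le1$. The Lipschitz constant of $c_i$ is at most $\sqrt{27}/6<1$. Each probe takes $O(1)$ oracle calls:

- Estimate each half of $x_k^i-x_{k'}^i$ by a two-point difference. By Assumption 3, the total variance is at most $\frac29(k-k')^2$.
- In case (i), sample both halves of $x_0^i$ directly. The variance is at most $2/(9r^2)\le K^2$.
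- In case (ii), $g_i(w_0)$ is known. Estimate $g_i(w_\tau)$ by $g_i(w_0)+g_i(w_\tau;\xi)-g_i(w_0;\xi)$. After normalization the variance is at most $1/9$.

At $x_k^i$ the projection in $c_i$ is inactive, so

$$18G^3r\,h_k=\nabla F(w')-\nabla F(w).$$

Choose $\alpha=1/(18G^3\tau(M+1))$. These gradient differences are then estimated with $\|\cdot\|_{\rm av}$-error at most $\eta/(M+1)$. The cost is $\widetilde O(\sqrt p\,K^2\tau^2)=\widetilde O(\sqrt p\,T^2)$.

**The initial gradient.** In case (i), apply Lemma 3 with $K=1$, $q=p$ and

$$x_0^i=g_i(w_0)/G,\qquad A_0^i=\nabla g_i(w_0;\xi)/(2G),\qquad c_i(x)=\nabla f_i(Gx)/G^2.$$

Then $2G^3h_0=\nabla F(w_0)$. Root-mean-square error $\eta/(M+1)$ costs $\widetilde O(\sqrt p/\eta^2)=\widetilde O(\sqrt p\,T^2)$ calls.

**Assembly.** The binary expansion of $t$ splits $[0,t]$ into dyadic intervals, at most one of each length. Let $z_t$ be the initial gradient estimate plus the estimated differences over these intervals. All of them are available once $w_t$ is known.

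An interval of length $\tau$ is used for at most $\tau$ values of $t$. Each of the $M$ scales, and the initial estimate, therefore contributes at most $\eta/(M+1)$ in the norm $\|\cdot\|_{\rm av}$ over $t$. The triangle inequality gives (5). ∎

## Appendix E. Proof of Theorem 1

We use the standard analysis of normalized steps (Cutkosky and Mehta, 2020). For $z\ne0$,

$$\langle\nabla F,\,z/\|z\|\rangle\ge\|\nabla F\|-2\|z-\nabla F\|.$$

Smoothness then gives

$$F(w_{t+1})\le F(w_t)-\eta\|\nabla F(w_t)\|+2\eta\|z_t-\nabla F(w_t)\|+G^3\eta^2,$$

which also holds if $z_t=0$. Sum over all steps, and apply (5) to each epoch conditionally on its start:

$$\mathbb E\|\nabla F(\widehat w)\|\le\frac\Delta{\eta ST}+2\eta+G^3\eta\le\epsilon.\tag{12}$$

For $T=1/\eta$, there are $\lceil2\Delta/\epsilon\rceil$ epochs, each costing $\widetilde O(\sqrt p\,\epsilon^{-2})$ calls. ∎

## Appendix F. Proof of Theorem 2

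We use Theorem 2.2 of Steinke and Ullman (2015), with robustness and false-accusation parameters $1/4$.

> A coalition secretly selects $b$ of $m=4b$ users. In round $j$, a randomized code chooses $c^j\in\{\pm1\}^m$. The coalition sees the entries of its members who have not yet been accused, and answers with a sign. The code may then accuse users. For all sufficiently large $b$, there is a code with $L=O(b^2)$ rounds such that, against every coalition, the following holds with probability at least $0.9$: more than $L/4$ answers differ from every entry of their column $c^j$, and at most $3b/4$ non-members are accused.

On this event, at most $m/2$ users are accused in total.

**The instance.** Let $d=\lfloor p/2\rfloor$ and $b=\lfloor c_1\sqrt p\rfloor$. Consider *messages* $Q=(j,\chi)\in[L]\times\mathbb Z_3^m$ and *records* $\varrho=(a,\kappa)\in[m]\times\mathbb Z_3^L$. For a small constant $c_1$ and large $p_0$, both sets have at most $2^d$ elements, and $L\le p\le T$.

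By the volume bound, we can identify these sets with $1/4$-separated subsets of the balls of radius $1/2$ in $\mathbb R^d$ and $\mathbb R^{p-d}$, respectively. Identify $\mathbb Z_3$ with $\{-1,0,1\}$ and set $\operatorname{dec}(Q,\varrho)=\chi_a-\kappa_j\in\mathbb Z_3$. Every block has the outer function

$$f(x)=\eta^2\sum_{Q,\varrho}\operatorname{dec}(Q,\varrho)\,\varphi\big(x/\eta-(Q,\varrho)\big),\qquad\varphi(x)=20x_1(1-64\|x\|^2)_+^2.$$

The supports of the summands have disjoint interiors. So $f$ is bounded, Lipschitz and smooth with absolute constants.

Give each user $a$ a record $\varrho_a=(a,\kappa_a)$, with independent uniform $\kappa_a$. Draw a uniform permutation $\pi$ of $[m]$, and let

$$g_i(w;\xi)=(w,\ \xi\varrho_{\pi(i)}/\eta),\qquad\xi\sim\mathrm{Bernoulli}(\eta^2).$$

Then $g_i(w)=(w,\eta\varrho_{\pi(i)})$, and Assumptions 1–3 hold with an absolute constant $G_0$.

**The path.** In round $j$, let $\widetilde c^j$ be $c^j$ with the entries of previously accused users set to zero. Let $Q_j=(j,\chi)$ with $\chi_a=\kappa_{a,j}+\widetilde c_a^j$. The path stays at $\eta Q_j$ for $\lfloor T/L\rfloor$ steps, and stops moving after round $L$. Its steps have length at most $\eta$. With $\mathbf e_1$ the first coordinate vector,

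$$\nabla F(\eta Q_j)=20\eta\Big(\frac1m\sum_a\widetilde c_a^j\Big)\mathbf e_1.$$

Let $\widetilde z_j$ be the average of the estimator's outputs in round $j$. Answer the code with the sign of its first coordinate. For each fixed instance this path is adaptive, so (5) implies

$$\sum_j\mathbb E\|\widetilde z_j-\nabla F(\eta Q_j)\|^2\le\frac{T\eta^2}{\lfloor T/L\rfloor}\le2L\eta^2.\tag{13}$$

**Simulation by a coalition.** Suppose the estimator makes at most $bT^2/10$ calls. A call exposes a record only when $\xi=1$. By Markov's inequality, at most $b$ records are exposed with probability at least $0.9$.

A coalition can simulate the experiment until a further record is needed. It selects a uniformly random ordered list of $b$ users and draws their records. Whenever a new block is exposed, it assigns the next record on the list. It computes its members' entries of $\chi$ from what it sees, and fills the other entries with fresh uniform symbols. This has the correct joint law with the code, since each unexposed symbol $\kappa_{a,j}$ is uniform and is used only once.

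Hence the code's conclusion holds in the real experiment with probability at least $0.8$. In each of the more than $L/4$ rounds it provides, $c^j$ is constant, at least half of the users are unaccused, and the answer has the wrong sign. The error in such a round is at least $10\eta$. The left side of (13) is therefore at least $0.8\cdot(L/4)\cdot100\eta^2=20L\eta^2$, a contradiction. ∎

## Appendix G. Proof of Theorem 3

Let $T_*=\sqrt{mn}/p^{1/4}$, and distinguish three cases.

- If $T_*\ge1/\eta$, use $T=1/\eta$ and case (i) of Lemma 4.
- If $1\le T_*<1/\eta$, let $T$ be the largest power of two not exceeding $T_*$. Start each epoch with a full pass and use case (ii).
- If $T_*<1$, use $T=1$ and exact gradients.

In each case, the cost of an epoch is both $\widetilde O(mn)$ and $\widetilde O(Tp^{1/4}\sqrt{mn})$. Inequality (12) still holds. Multiplying by $S\le1+2\Delta/(\epsilon\eta T)$ gives the stated complexity. ∎

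## Appendix H. Proof of Theorem 4

Set $\epsilon_s=2^{-s}$, $\Delta_0=\Delta$, and $\Delta_s=2\epsilon_s^2/\mu$ for $s\ge1$. Let $s_*$ be the first index with $\epsilon_s^2\le2\mu\epsilon$.

At stage $s=0,\dots,s_*$, make $O(\log(2(s_*+1)/\beta))$ independent runs of Algorithm 1 from the current point, with gap bound $\Delta_s$ and accuracy $\epsilon_s/4$. If the gap bound is valid, Markov's inequality shows that each run returns a point with gradient norm at most $\epsilon_s/2$ with probability at least $1/2$.

Estimate the gradient at each candidate to error $\epsilon_s/4$. For (2), use a full pass. For (1), apply the median trick to independent copies of the initial-gradient estimator of Appendix D, at cost $\widetilde O(\sqrt p\,\epsilon_s^{-2})$. Keep the candidate with the smallest estimated norm.

With probability at least $1-\beta/(s_*+1)$, its gradient norm is at most $\epsilon_s$. By (6), its gap is then at most $\epsilon_s^2/(2\mu)=\Delta_{s+1}$. Induction and a union bound show that the final gap is at most $\epsilon$ with probability at least $1-\beta$.

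For (1), stage 0 costs $\widetilde O(\sqrt p\,(1+\Delta))$, and stage $s\ge1$ costs $\widetilde O(\sqrt p\,(\epsilon_s^{-2}+\mu^{-1}\epsilon_s^{-1}))$. Since $\epsilon_s^2\ge\mu\epsilon/2$ and $\epsilon\le\mu$, the latter is $\widetilde O(\sqrt p\,\mu^{-1}\epsilon^{-1})$.

For (2), Theorem 3 gives cost $\widetilde O(mn+\Delta p^{1/4}\sqrt{mn})$ at stage 0 and $\widetilde O(mn+p^{1/4}\sqrt{mn}/\mu)$ at each later stage. Summing over the logarithmically many stages completes the proof. ∎
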